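# Can Q-Learning Be Beaten under Drift? The Sharp Horizon Exponent Is $4-1/K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed discounted Markov decision process (MDP) with effective horizon $H$, TD learning reaches entrywise accuracy $\varepsilon$ from about $H^3/\varepsilon^2$ samples per state. Q-learning can require $H^4/\varepsilon^2$ samples per state-action pair as soon as two actions are tied. The extra factor is caused by over-estimation. The standard cures average old data before maximizing, which presupposes that the MDP has not changed.

This paper determines how much of that factor can be removed when the optimal Q-function drifts slowly and the MDP is otherwise arbitrary. We count the samples gathered while the optimal Q-function can move by $\varepsilon$. If at most $K$ deterministic policies are nearly optimal, the minimax sample complexity is $H^{4-1/K}/\varepsilon^2$, up to logarithmic factors and uniformly in $K$. The exponents of TD learning and Q-learning are thus the two ends of an infinite sequence $3,\frac72,\frac{11}3,\dots$ of information-theoretic exponents.

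The optimal algorithm replaces the empirical maximum by a root of an averaged polynomial. It beats constant-step Q-learning by a power of $H$ for every fixed $K\ge2$. The lower bound holds for all algorithms, on MDPs with two states.

**Keywords:** Q-learning, over-estimation, effective horizon, non-stationarity, minimax optimality, moment matching

## 1 Introduction

The sample complexity of Q-learning (Watkins and Dayan, 1992) in a fixed MDP is well understood. Write $H=\frac1{1-\gamma}$ for the effective horizon. With a generative model, the minimax cost of estimating the optimal Q-function to entrywise accuracy $\varepsilon$ is $H^3/\varepsilon^2$ samples per state-action pair, up to logarithms (Azar et al., 2013). Li et al. (2024) proved that TD learning attains this rate, while the sharp rate for Q-learning is $H^4/\varepsilon^2$. Their hard instance has only two deterministic policies. It contains two identical actions, and maximizing over their noisy values creates a bias that accumulates over the horizon.

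In a fixed MDP this loss is avoidable. Model-based and variance-reduced methods (Azar et al., 2013; Wainwright, 2019) average over a long history before they maximize. If the best action changes during that history, however, averaging first creates the opposite bias. Take one state whose two actions pay $(g,0)$ in the first half of the data and $(0,g)$ in the second. The optimal Q-function moves by only $g$, yet the averaged model under-estimates the value by $Hg/2$.

A learner in a changing environment is therefore exposed to both biases. We study the setting in which only the target is assumed stable: the optimal Q-function moves slowly, while rewards and transitions may change in any manner. We ask:

> *How much of the over-estimation penalty of Q-learning is unavoidable under drift?*
> *Does one tie already force the full factor of $H$, as it does for Q-learning itself?*

| result | environment | method | sample complexity |
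|---|---|---|---|
| Azar et al. (2013) | fixed | minimax | $H^3/\varepsilon^2$ |
| Li et al. (2024) | fixed, one policy | TD learning | $H^3/\varepsilon^2$ |
| Li et al. (2024) | fixed, at least two policies | Q-learning | $H^4/\varepsilon^2$ |
| Theorem 3 | drifting, at least two policies | constant-step Q-learning | $H^4/\varepsilon^2$ |
| **Theorems 1 and 2** | **drifting, $K$ contending policies** | **minimax** | $H^{4-1/K}/\varepsilon^2$ |

*Table 1: Worst-case samples per state-action pair, with logarithms omitted. The last two rows concern gradual drift, and count the samples collected while the optimal Q-function can move by $\varepsilon$.*

### 1.1 Main contributions

Let the MDP change once per period, and suppose that the optimal Q-function needs at least $\Lambda$ periods to move by $\varepsilon$. The notation $\widetilde\Theta$ hides logarithmic factors.

- **The minimax rate.** With at most $K$ nearly optimal deterministic policies, the number of samples per state-action pair needed in $\Lambda$ periods is
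$$
\widetilde\Theta\Big(\frac{H^3}{\varepsilon^2}\,\min\{\Lambda,H\}^{1-1/K}\Big);\tag{1}
$$
see Theorems 1 and 2. For gradual drift, meaning $\Lambda\ge H$, the horizon exponent is $4-1/K$. The algorithm is not told $K$, and its per-pair sample size depends only logarithmically on the size of the MDP.

- **The position of Q-learning.** Constant-step Q-learning has exponent $4$ for every $K\ge2$; see Theorem 3. Up to logarithms, it exceeds the optimal sample size by the factor $H^{1/K}$. For a single tie, exactly $\sqrt H$ of its extra factor $H$ can be removed. The excess disappears once $K\ge\log H$.

- **MDPs of a prescribed size.** Fix any state space and action sets that include a single-action state, and assume nothing about gaps. The worst-case horizon exponent is then $4-1/K$, where $K$ is the total number of deterministic policies; see Theorem 4.

The upper bound rests on one observation. A product of independent estimates is unbiased, although their maximum is not. If many time windows share the same optimal value, the polynomials whose roots are the policy values share a root. They can be averaged without knowing which policy is best in any window. The lower bound shows that the degree $K$ of these polynomials is the true obstruction.

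### 1.2 Related works

**Q-learning in a fixed MDP.** The closest work is Li et al. (2024), whose lower bound is specific to Q-learning. Our hard MDP is a time-varying version of their state with tied actions, which in turn builds on Azar et al. (2013). Peng (2026) sharpens the transient term for Markovian data, and Chen et al. (2026) survey the area. Over-estimation was identified by Thrun and Schwartz (1993) and motivated double Q-learning (van Hasselt, 2010).

**Non-stationary MDPs.** Cheung et al. (2020) and Mao et al. (2020) bound dynamic regret under variation budgets on rewards and transitions. Walton (2020) proves tracking bounds for TD learning and Q-learning along a slowly varying chain. Zhang et al. (2026) identify near-ties as a source of difficulty in drifting MDPs. These works do not determine how the minimax estimation error depends on the number of ties.

**Origins of the tools.** Weisz et al. (2021) multiply Bellman errors over actions to eliminate a maximum, in planning with linear optimal values. Roots of averaged polynomials are central to Marcus et al. (2015). The particular root that we use is Newton's classical bound on real zeros. Moment matching for nonsmooth functionals follows Lepski et al. (1999) and Cai and Low (2011). The quadratic comparison function in Lemma 3 is close to the quasi-optimism argument of Lee and Oh (2025) and the variance certificate of Peng (2026).

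## 2 Background and algorithms

**Drifting discounted MDPs.** Fix a finite state space $\mathcal S$, nonempty action sets $\mathcal A_s$ contained in a finite set $\mathcal A$, and a discount factor $\gamma\in[1/2,1)$. An *environment* is a deterministic sequence of MDPs $\mathcal M_t=(r_t,P_t)$, $t\ge1$, with rewards in $[0,1]$. The optimal Q-function of $\mathcal M_t$ satisfies
$$
Q_t^\star=r_t+\gamma P_tV_t^\star,\qquad V_t^\star(s)=\max_aQ_t^\star(s,a),\qquad 0\le Q^\star_t\le H .
$$
The environment has *drift at most $\nu$* if
$$
\|Q_t^\star-Q_{t-1}^\star\|_\infty\le\nu\qquad\text{for all }t\ge2. \tag{2}
$$
Slow variation of $r_t$ and $P_t$ implies a bound of this form, but we do not assume it.

**Sampling and sample complexity.** Period $t$ consists of $n\ge1$ *rounds*. In each round the learner sees $r_t$ and an independent successor drawn from $P_t(\cdot\mid s,a)$ for every pair $(s,a)$. At the end of period $T$ it must estimate $Q_T^\star$ to accuracy $\varepsilon$, using any past data. For $0<\nu\le\varepsilon$, define
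$$
\Lambda=\varepsilon/\nu,\qquad N=n\Lambda .
$$
We call $N$ the *sample size*. The case $n=1$ is the usual synchronous protocol, with an MDP that may change in every round.

**Contending policies.** All policies below are deterministic and stationary. A policy $\pi$ is *contending* if
$$
V_T^\star(s)-Q_T^\star(s,\pi(s))\le\sqrt H\,\varepsilon\qquad\text{for all }s .
$$
We let $K$ be an upper bound on the number of contending policies, and put $\bar K=\min\{K,\lceil\log H\rceil\}$. The choice $K=\prod_s|\mathcal A_s|$ is always valid. For a given $\mathcal M_T$ and small enough $\varepsilon$, the contending policies are exactly the optimal ones.

**Q-learning and rollouts.** A subscript $(i)$ refers to the MDP in force in round $i$, and $s_i(s,a)$ is the successor sampled in that round. Q-learning with step size $\eta$ performs
$$
Q_i(s,a)=(1-\eta)Q_{i-1}(s,a)+\eta\Big(r_{(i)}(s,a)+\gamma\max_{a'}Q_{i-1}\big(s_i(s,a),a'\big)\Big).
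$$
A *rollout* of $\pi$ from $(s,a)$ on a block of $\ell$ consecutive rounds starts at $(s,a)$ and then follows $\pi$. Its successive steps use the rewards and sampled successors of the successive rounds. Its discounted return lies in $[0,H]$.

**The root estimator.** Given an array $X=(X_{j,m})$ with $1\le j\le J$ and $1\le m\le k$, define
$$
\widehat f(z)=\frac1J\sum_{j=1}^J\prod_{m=1}^k(z-X_{j,m}).
$$
Let $\mathsf{Root}(X)$ be the largest real number that is a zero of at least one of $\widehat f,\widehat f',\dots,\widehat f^{(k-1)}$. It exists because the last polynomial is linear. For $k=1$ it is the sample mean, and for $J=1$ it is the maximum.

**Algorithm 1: Q-learning with root pooling.** The inputs are $\varepsilon,\nu,\delta$ and the target period $T$. Set
$$
L=\log\frac{8|\mathcal S||\mathcal A|N}{\delta},\qquad N_1=\lfloor N/8\rfloor,\qquad \beta=\frac\varepsilon4+\frac{3H^2L}{\sqrt{N_1}} .
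$$

1. *Screen.* Run Q-learning from zero, with $\eta=HL/N_1$, on the first half of the last $2N_1$ rounds. Call the output $\widetilde Q$. Let $\pi_1,\dots,\pi_k$ be the policies that use only actions with $\widetilde Q(s,a)\ge\max_{a'}\widetilde Q(s,a')-2\beta$.

2. *Stop if $k>\log H$.* In this case return $\widetilde Q$ if $\Lambda\ge H$. If $\Lambda<H$, return the optimal Q-function of the empirical MDP of period $T$.

3. *Form windows.* Set
$$
\alpha=\frac1{700k^2},\quad J=\lceil\min\{\Lambda,H\}\rceil,\quad g=2\lceil2L\rceil+1,\quad w=\Big\lfloor\frac{\alpha N}{2gJ}\Big\rfloor,
$$
$$
\ell=\Big\lceil H\log\frac H{\alpha\varepsilon}\Big\rceil,\quad b=\Big\lfloor\frac w{(k+1)\ell}\Big\rfloor,\quad\omega=6\alpha\varepsilon,\quad\tau=H\sqrt{L/b}.
$$
Cut the last $2gJw$ rounds into windows of length $w$. Keep $gJ$ windows that each contain at most $2w/n$ changes of period.

4. *Roll out.* In each kept window form $b$ strata, each made of $k+1$ disjoint blocks of $\ell$ rounds. Label the blocks in each stratum by an independent uniform permutation of $\{0,\dots,k\}$. For each starting pair $(s,a)$, let $Y_m(\pi)$ be the average return of $\pi$ over the window's blocks with label $m$.

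5. *Remove clear losers.* For each window and starting pair, let $\widehat\pi$ maximize $Y_0$ among $\pi_1,\dots,\pi_k$. For $1\le m\le k$, put $X_m=Y_m(\pi_m)$ if $Y_0(\pi_m)\ge Y_0(\widehat\pi)-\omega-2\tau$. Otherwise put $X_m=Y_m(\widehat\pi)$.

6. *Pool.* Divide the kept windows into $g$ groups of $J$. For each $(s,a)$, apply $\mathsf{Root}$ to the $J\times k$ array of every group, and return the median.

The number $k$ is a product of action counts. Policies need to be enumerated only when $k\le\log H$.

## 3 Main results: sample complexity under drift

Throughout, $\varepsilon\in(0,1]$, $0<\nu\le\varepsilon$ and $\delta\in(0,1)$. The letters $c$ and $C$ denote positive universal constants.

### 3.1 The minimax rate

**Theorem 1.** *Suppose that the environment has drift at most $\nu$ and at most $K$ contending policies. If $T\ge\Lambda$ and*
$$
N\ \ge\ C\,\bar K^7L^3\,\frac{H^3}{\varepsilon^2}\min\{\Lambda,H\}^{1-1/K},\tag{3}
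$$
*then the output of Algorithm 1 satisfies $\|\widehat Q-Q_T^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

The next theorem shows that no algorithm can do substantially better, however long a history it has observed.

**Theorem 2.** *Let $H$ exceed a sufficiently large universal constant, and let $K\ge1$ and $T\ge1$. Suppose that*
$$
N\ \le\ c\,\bar K^{-6}\,\frac{H^3}{\varepsilon^2}\min\{\Lambda,H\}^{1-1/K}.\tag{4}
$$
*For every estimator $\widehat Q$ there is an environment with drift at most $\nu$ in which*
$$
\mathbb P\big(\|\widehat Q-Q_T^\star\|_\infty>\varepsilon\big)\ge1/4 .
$$
*This environment has two states, fixed known rewards, and only $\bar K$ policies in total.*

Since $\bar K\le\lceil\log H\rceil$, the two theorems establish (1) uniformly in $K$. Two regimes deserve comment.

**Gradual drift.** Take $n=1$, so that $N=\Lambda=\varepsilon/\nu$. For small $\nu$, solving (1) for $\varepsilon$ gives the minimax tracking error
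$$
\widetilde\Theta\big((H^{4-1/K}\nu)^{1/3}\big).
$$

**The value of old data.** Take $\Lambda\le H$. The learner then holds data from about $\Lambda$ MDPs whose optimal Q-functions are within $\varepsilon$ of the target. The number of samples needed from each of them is
$$
n=\widetilde\Theta\Big(\frac{H^3}{\varepsilon^2\Lambda^{1/K}}\Big).
$$
Policy evaluation enjoys a linear saving. A single tie reduces the saving to $\sqrt\Lambda$, and a three-way tie reduces it to $\Lambda^{1/3}$.

**Remark 1.** The hard instance embeds in larger MDPs. One may add single-action absorbing states, and zero-reward actions that lead to the terminal state. Neither creates a contending policy.

### 3.2 Sub-optimality of Q-learning

**Theorem 3.** *Let $n=1$ and $\nu\le1/H$, and run Q-learning from $Q_0=0$.*

*(a) Put $L'=\log(2|\mathcal S||\mathcal A|T/\delta)$ and $\eta=(\nu^2/(HL'))^{1/3}$, and suppose that $T\ge HL'/\eta$. In every environment with drift at most $\nu$, with probability at least $1-\delta$,*
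$$
\|Q_T-Q_T^\star\|_\infty\le4(H^4\nu L')^{1/3}.
$$

*(b) For every constant step size $\eta\in(0,1]$,*
$$
\liminf_{T\to\infty}\ \sup\ \mathbb E\|Q_T-Q_T^\star\|_\infty\ge c\,(H^4\nu)^{1/3},
$$
*where the supremum is over environments with two states, two policies and drift at most $\nu$.*

An error of $(H^4\nu)^{1/3}$ corresponds to $N=H^4/\varepsilon^2$. Thus Q-learning already pays at $K=2$ what an optimal algorithm pays only when $K$ is about $\log H$. Part (b) uses the over-estimation mechanism of Li et al. (2024). The proof is in Appendix C.

## 4 Key analysis ideas

### 4.1 Where the exponent comes from

This subsection is informal and concerns $\Lambda\ge H$. Split the last $N$ rounds into $H$ windows. Within a window $Q^\star$ moves by $\varepsilon/H$, so some fixed policy loses only $O(\varepsilon)$ over the whole horizon. Every window therefore has nearly the same best policy value, although the best policy may differ between windows.

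Each window estimates policy values with noise of order $\sigma=\sqrt{H^4/N}$. Averaging the windows' maxima leaves a bias of order $\sigma$. Averaging their degree-$K$ polynomials leaves noise of order $\sigma^K/\sqrt H$ and no such bias. This noise moves a $K$-fold root by $\sigma H^{-1/(2K)}$. Setting this equal to $\varepsilon$ gives $N=H^{4-1/K}/\varepsilon^2$.

### 4.2 Proof outline for Theorem 1

The windows share their top root only approximately, and a perturbed multiple root can leave the real line. This is why $\mathsf{Root}$ also uses the derivatives.

**Lemma 1.** *Let the $X_{j,m}$ be independent, with means $\mu_{j,m}$. Suppose that, for some $u\in\mathbb R$, $\omega\ge0$ and $B>0$,*
$$
u-\omega\le\max_m\mu_{j,m}\le u\quad\text{for all }j,\qquad\mathbb E(u-X_{j,m})^2\le B^2\quad\text{for all }j,m .
$$
*Then, with probability at least $7/8$,*
$$
|\mathsf{Root}(X)-u|\le24k^2BJ^{-1/(2k)}+2k\omega .
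$$

*Proof.* By independence, $f:=\mathbb E\widehat f$ is given by $f(z)=\frac1J\sum_j\prod_m(z-\mu_{j,m})$. Write
$$
\widehat f(u+y)=\sum_{i=0}^k\widehat e_iy^{k-i},\qquad e_i=\mathbb E\widehat e_i .
$$
We have $\widehat e_0=e_0=1$ and $e_i\ge0$. The coefficient $\widehat e_i$ is an average over $j$ of sums of $\binom ki$ products, each of $L^2$ norm at most $B^i$. Its standard deviation is therefore at most $\binom kiB^i/\sqrt J$.

Put $\Delta=3BJ^{-1/(2k)}$, so that $\Delta^i\ge3^iB^i/\sqrt J$ for $i\le k$. By Chebyshev's inequality, with probability at least $1-\sum_{i\ge1}9^{-i}=7/8$,
$$
|\widehat e_i-e_i|\le\binom ki\Delta^i\qquad\text{for }1\le i\le k .
$$
Work on this event, and let $y\ge y_0:=4k\Delta$. For $0\le h<k$,
$$
\big|(\widehat f-f)^{(h)}(u+y)\big|\le\frac{k!}{(k-h)!}\big[(y+\Delta)^{k-h}-y^{k-h}\big]\le\frac{(e^{1/4}-1)\,k!}{(k-h)!}\,y^{k-h}\le\frac13f^{(h)}(u+y).\tag{5}
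$$
Hence all these derivatives of $\widehat f$ are positive on $[u+y_0,\infty)$. It follows that $\widehat v:=\mathsf{Root}(X)<u+y_0$.

For the other direction, put $z=u+y_0$. Every derivative of $\widehat f$ is nonnegative at $\widehat v$, so Taylor expansion at $\widehat v$ gives
$$
(z-\widehat v)\widehat f'(z)\le k\widehat f(z).
$$
Each product in $f(z)$ has positive factors, one of which is at most $y_0+\omega$. Therefore $f(z)\le(y_0+\omega)f'(z)$. Combining these two inequalities with (5) yields $z-\widehat v\le2k(y_0+\omega)$; when $k=1$ we use $\widehat f'=f'=1$. The claim follows. ∎

The next lemma supplies the first hypothesis of Lemma 1, with no regularity assumption on the transitions.

**Lemma 2.** *Suppose that any two optimal Q-functions within a window differ by at most $d$ in sup norm. Let $R$ be the return of a rollout of $\pi$ from $(s,a)$ on a block of this window that starts at round $i$. Then*
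$$
\mathbb ER\le Q^\star_{(i)}(s,a)+Hd .
$$
*If $\pi$ is optimal for the first MDP of the window, then also*
$$
\mathbb ER\ge Q^\star_{(i)}(s,a)-2Hd-\gamma^\ell H .
$$

The screening step relies on the following bound.

**Lemma 3.** *Run Q-learning on rounds $1,\dots,t$, with $\eta\in(0,1]$ and $0\le Q_0\le H$. Put $d_i=\|Q^\star_{(i)}-Q^\star_{(i-1)}\|_\infty$. For any $L>0$, with probability at least $1-2|\mathcal S||\mathcal A|te^{-L}$,*
$$
\|Q_t-Q^\star_{(t)}\|_\infty\le He^{-\eta t/H}+2\sqrt{H^3\eta L}+\sum_{i=2}^t(1-\eta/H)^{t-i}d_i .
$$

Appendix A proves Lemmas 2 and 3 and completes the proof of Theorem 1.

### 4.3 Proof outline for Theorem 2

**A family of MDPs.** State $0$ is absorbing, with one action and zero reward. In states $s=1,\dots,S$, every action pays $1$. Action $a$ leads to a uniformly random state in $\{1,\dots,S\}$ with probability $\gamma+\theta x(s,a)$, and to state $0$ otherwise. Here $x(s,a)\in[-1,1]$ and $0<\theta\le\frac1{2H}$. Define
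$$
\phi(x)=\frac1S\sum_{s=1}^S\max_ax(s,a),\qquad\overline V=\frac1S\sum_{s=1}^SV^\star(s).
$$
The Bellman equation gives
$$
Q^\star(s,a)=1+\gamma\big(\gamma+\theta x(s,a)\big)\overline V,\qquad\overline V=\frac1{1-\gamma(\gamma+\theta\phi(x))}.\tag{6}
$$
Theorem 2 uses $S=1$. General $S$ is needed in Section 5.

**A family of environments.** Let $\zeta\in(0,1/2]$ and assume $H\ge48/\zeta$. For the lower bounds we set
$$
\theta=\frac{24\varepsilon}{\zeta H^2},\quad\Gamma=\Big\lceil\frac{96\Lambda}{\zeta H}\Big\rceil,\quad J=\lceil48\min\{\Lambda,H\}\rceil,\quad M=2\Gamma n,\quad\rho=16MH\theta^2 .
$$
Then $\theta\le\frac1{2H}$. Also $\Gamma\le97\Lambda/(\zeta\min\{\Lambda,H\})$ and $J\le49\min\{\Lambda,H\}$, so that
$$
\rho J^{1/K}\le\frac{CN\varepsilon^2}{\zeta^3H^3\min\{\Lambda,H\}^{1-1/K}}.\tag{7}
$$

An environment is specified by *knots* $\xi_0,\dots,\xi_J$, which are vectors with entries in $[-1,1]$. In period $t_j=T-(J-j)\Gamma$ we use $x=(j/J)\xi_j$. We interpolate linearly between these periods, and use $x=0$ before $t_0$. Periods with nonpositive index are discarded.

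The knots are *admissible at level $v\in\{0,\zeta\}$* if both of the following hold:

- $\phi(\xi_j)=v$ for every $j$;
- when $\Gamma>1$, every two consecutive knots have a common maximizing action in each state.

The *knot data* consist of $M$ independent Bernoulli variables with mean $\gamma+\theta(j/J)\xi_j(s,a)$ for each $(j,s,a)$.

**Lemma 4.** *Suppose that there are two random knot sequences, admissible at levels $0$ and $\zeta$ respectively, whose knot data have laws within total variation distance $1/2$. Then every estimator has error greater than $\varepsilon$ with probability at least $1/4$ in some environment of this family with drift at most $\nu$.*

**Hiding the level.** Take $S=1$ with $K$ actions. If the entries of the knots are drawn independently from two laws with $K-1$ matching moments, the level is hard to detect. Such knots are not admissible, however, because sometimes no action stays at the top throughout an interval.

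We repair this by requiring an *odd* number of actions to be pinned to the top on each interval. This guarantees at least one pinned action. It also leaves the joint law of any $K-1$ actions unchanged, so the repair is visible only at order $K$.

**Lemma 5.** *Let $S=1$ with $K$ actions, and let $\zeta=1/(16K^2)$. If $\rho\le10^{-4}J^{-1/K}$, then the hypothesis of Lemma 4 holds.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 2.* Apply the construction with $\bar K$ actions. The condition $H\ge48/\zeta=768\bar K^2$ holds for all large $H$. Moreover,
$$
\min\{\Lambda,H\}^{1-1/\bar K}\ge e^{-1}\min\{\Lambda,H\}^{1-1/K}.
$$
For small enough $c$, (4) and (7) therefore give $\rho\le10^{-4}J^{-1/\bar K}$. Lemmas 5 and 4 finish the proof. ∎

## 5 Extension: MDPs of a prescribed size

Theorem 2 places all ties in one state. When ties are spread over many states, the number of policies can be exponentially larger than the number of unknown parameters. It is still the number of policies that governs the rate.

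**Theorem 4.** *Fix a state space with at least two states, and action sets of which at least one is a singleton. Let $K=\prod_s|\mathcal A_s|$. There is a constant $c_0>0$, depending only on these sets, with the following property. If $1\le\Lambda\le c_0H$ and*
$$
N\le c_0\,\frac{H^3}{\varepsilon^2}\,\Lambda^{1-1/K},
$$
*then every estimator has error greater than $\varepsilon$ with probability at least $1/4$ in some environment on these sets with drift at most $\nu$.*

Theorem 1 applies with the same $K$ to every environment on these sets. Hence the minimax sample complexity, maximized over $\Lambda$, is $\widetilde\Theta(H^{4-1/K}/\varepsilon^2)$ for each prescribed size. For example, $S$ binary decisions and one terminal state give the exponent $4-2^{-S}$.

*Proof.* Use the family of Section 4.3, with a single-action state as state $0$. Let $D$ be the dimension of $x$, and put
$$
\Sigma=\{x\in[-\tfrac12,\tfrac12]^D:\phi(x)=0\}.
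$$

*Step 1: no polynomial of low degree vanishes on $\Sigma$.* Each policy $\pi$ defines a hyperplane $\sum_sx(s,\pi(s))=0$, and these $K$ hyperplanes are distinct. The set $\Sigma$ contains a relatively open piece of each one, around the point with $x(s,\pi(s))=0$ and all other entries $-1/4$. A polynomial that vanishes on $\Sigma$ is therefore divisible by $K$ pairwise non-proportional linear forms. It is either zero or of degree at least $K$.

*Step 2: matching moments.* Suppose that $K\ge2$, and let $\Psi(x)$ list the monomials of degrees $1,\dots,K-1$. By Step 1, $\Psi(\Sigma)$ lies in no affine hyperplane, so its convex hull has nonempty interior. Choose a random vector $\xi$ in $\Sigma$ such that $\mathbb E\Psi(\xi)$ is an interior point.

For small enough $\zeta\in(0,1/2]$, the point $\mathbb E\Psi(\xi-\zeta\mathbf 1)$ is still in the hull. It thus equals $\mathbb E\Psi(\xi')$ for some random $\xi'$ in $\Sigma$. The vectors $\xi$ and $\xi'+\zeta\mathbf 1$ then have equal moments of all degrees below $K$, and $\phi$ takes the values $0$ and $\zeta$ on them. For $K=1$, take $\xi=\xi'=0$ and $\zeta=1/2$. In either case $\zeta$ depends only on the action sets.

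*Step 3: testing.* Take $c_0\le\zeta/96$, so that $\Gamma=1$ and $H\ge48/\zeta$. Independent copies of $\xi$, or of $\xi'+\zeta\mathbf 1$, are then admissible knots. By (7), a small enough $c_0$ ensures $D\rho\le10^{-4}J^{-1/K}$. Lemma 6 in Appendix B bounds the Kullback–Leibler divergence between the two laws of the knot data by $19(J+1)(D\rho)^K\le1/2$. Pinsker's inequality and Lemma 4 complete the proof. ∎

## 6 Concluding remarks

Under drift, over-estimation has an avoidable part and an unavoidable part, and the number of contending policies determines the split. Of the extra factor $H$ paid by Q-learning, $H^{1/K}$ can be removed and $H^{1-1/K}$ cannot.

We have not optimized the constants or the powers of $\bar K$. Theorem 4 covers $\Lambda\le c_0H$; the exact rate for a prescribed size with several decision states and $\Lambda\gg H$ remains open. Our upper bound also uses a per-period drift bound and an environment that does not react to the samples. Total-variation budgets and reactive environments may have different exponents.

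## Appendix A. Upper bound (Theorem 1)

### A.1 Proof of Lemma 2

Let $(s_h,a_h)$ be the pairs visited by the rollout. The Bellman equation in round $i+h$ gives
$$
\mathbb E\,r_{(i+h)}(s_h,a_h)=\mathbb E\big[Q^\star_{(i+h)}(s_h,a_h)-\gamma V^\star_{(i+h)}(s_{h+1})\big].
$$
Multiplying by $\gamma^h$ and summing, we obtain
$$
\mathbb ER=Q^\star_{(i)}(s,a)+\sum_{h=1}^{\ell-1}\gamma^h\,\mathbb E\big[Q^\star_{(i+h)}(s_h,a_h)-V^\star_{(i+h-1)}(s_h)\big]-\gamma^\ell\,\mathbb EV^\star_{(i+\ell-1)}(s_\ell).
$$
Each bracket is at most $d$. If $\pi$ is optimal for the first MDP of the window, both terms in the bracket are within $d$ of that MDP's optimal value at $s_h$. The bracket is then at least $-2d$. ∎

### A.2 Proof of Lemma 3

Put $\lambda=\sqrt{\eta L/H}$. If $\lambda>\frac1{2H}$, then $2\sqrt{H^3\eta L}>H$ and there is nothing to prove. Otherwise $\psi(x)=x-\lambda x^2$ is nonnegative, nondecreasing and 1-Lipschitz on $[0,H]$. Set $Q^\star_{(0)}=Q^\star_{(1)}$.

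**Step 1: the noise.** Fix $(s,a)$ and write
$$
q_i=Q^\star_{(i)}(s,a),\qquad v_i=V^\star_{(i)}(s_i(s,a)),\qquad y_i=r_{(i)}(s,a)+\gamma v_i .
$$
The variables $y_i\in[0,H]$ are independent, with means $q_i$. Define
$$
Z_i=\psi(y_i)-\psi(q_i)=\psi'(q_i)(y_i-q_i)-\lambda(y_i-q_i)^2 .
$$
For $0\le\lambda'\le\lambda$, the variable $x=\lambda'\psi'(q_i)(y_i-q_i)$ is centered, and satisfies $|x|\le1/2$ and $\lambda'Z_i\le x-x^2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we get $\mathbb Ee^{\lambda'Z_i}\le1$.

Let $W_i=(1-\eta)W_{i-1}+\eta Z_i$ with $W_0=0$. Then $\mathbb Ee^{\lambda W_i/\eta}\le1$. Outside an event of probability $|\mathcal S||\mathcal A|te^{-L}$, we thus have $W_i\le\overline W:=\eta L/\lambda$ for all $i\le t$ and all pairs.

**Step 2: the recursion.** Put $E_i=Q_i-\psi(Q^\star_{(i)})$ and $U_i=\max_{s,a}(E_i-W_i)$, so that $E_i\le U_i+\overline W$. Since $\psi$ is nondecreasing and 1-Lipschitz,
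$$
\max_{a'}Q_{i-1}(s_i(s,a),a')\le\psi(v_i)+U_{i-1}+\overline W+d_i .\tag{8}
$$
Write $y_i=(1-\gamma)Hr_{(i)}+\gamma v_i$. Convexity gives $y_i^2\le H+\gamma v_i^2$, and hence $r_{(i)}+\gamma\psi(v_i)\le\psi(y_i)+\lambda H$. Substituting into the update rule,
$$
E_i\le(1-\eta)(E_{i-1}+d_i)+\eta\big[Z_i+\lambda H+\gamma(U_{i-1}+\overline W+d_i)\big].
$$
Subtract $W_i$ and maximize over pairs to obtain
$$
U_i\le(1-\eta/H)(U_{i-1}+d_i)+\eta(\lambda H+\gamma\overline W).
$$
Using $U_0\le H$ and $\gamma H+1=H$, we conclude that
$$
Q_t-Q^\star_{(t)}\le E_t\le He^{-\eta t/H}+\sum_{i=2}^t(1-\eta/H)^{t-i}d_i+\lambda H^2+H\overline W .
$$
The last two terms add up to $2\sqrt{H^3\eta L}$.

**Step 3: the other side.** The functions $H-Q_i$ and $H-Q^\star_{(i)}$ satisfy the same equations, with rewards $1-r_{(i)}$ and minima in place of maxima. Inequality (8) holds for minima too, so the same argument applies. ∎

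### A.3 Proof of Theorem 1

The last $i$ rounds contain at most $i/n$ changes of period. Therefore
$$
\text{the total drift within the last }i\text{ rounds is at most }\varepsilon i/N .\tag{9}
$$

**Step 1: screening.** Condition (3) ensures $\eta\le1$. By Lemma 3 and (9), with probability at least $1-\delta/32$,
$$
\|\widetilde Q-Q^\star_{(i)}\|_\infty\le\beta\quad\text{for each of the last }N_1\text{ rounds }i .
$$
Work on this event. Every policy that is optimal in one of those rounds is among $\pi_1,\dots,\pi_k$. Conversely, every surviving action has gap at most $4\beta$ in $\mathcal M_T$. By (3) and $H\ge2$,
$$
4\beta\le\varepsilon+\sqrt H\varepsilon/4\le\sqrt H\varepsilon .
$$
All surviving policies are thus contending, and $k\le K$.

**Step 2: the case $k>\log H$.** Here $K>\log H$, so $\min\{\Lambda,H\}^{1/K}\le e$. If $\Lambda\ge H$, condition (3) gives $\beta\le\varepsilon$, and we are done.

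If $\Lambda<H$, it gives $n\ge CL^3H^3/(e\varepsilon^2)$. We use the following result of Azar et al. (2013). For a fixed MDP and $\varepsilon\le1$, order $H^3\varepsilon^{-2}\log(2|\mathcal S||\mathcal A|/\delta)$ samples per pair make the optimal Q-function of the empirical MDP $\varepsilon$-accurate with probability at least $1-\delta/2$. A union bound settles this case.

From now on $k\le\log H$, so $k\le\bar K$. We condition on the screening data. Since $2gJw\le\alpha N\le N_1$, these data are independent of the windows.

**Step 3: the windows.** By (3), $H/(\alpha\varepsilon)\le N$. Hence $\ell\le2HL$. We also have $g\le7L$ and $J\le2\min\{\Lambda,H\}$. For large enough $C$, condition (3) then yields
$$
b\ge288^2k^4LH^2J^{-1/k}/\varepsilon^2 .\tag{10}
$$
The right-hand side is at least one, so the roundings in $w$ and $b$ cost only constant factors.

The $2gJ$ windows contain at most $2gJw/n$ changes of period in total. At least $gJ$ of them therefore contain at most $2w/n$ changes, as the algorithm requires. Note that $2w/n\le\alpha\Lambda/J$. If $\Lambda\le H$, this is less than one, and a kept window has no drift. If $\Lambda>H$, its drift is at most $\nu\alpha\Lambda/H=\alpha\varepsilon/H$.

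Fix $(s,a)$ and put $u=Q_T^\star(s,a)+2\alpha\varepsilon$. Combine Lemma 2 with (9) and $\gamma^\ell H\le\alpha\varepsilon$. In every kept window:

- every rollout has mean at most $u$;
- there is a surviving policy $\pi^\circ$ all of whose rollouts have mean at least $u-\omega$.

**Step 4: removing clear losers.** In a given window, let $\mu_m(\pi)$ be the mean of $Y_m(\pi)$ conditional on the labels. The unconditional mean $\overline\mu(\pi)$ does not depend on $m$, because the labels are uniform.

Both $Y_0(\pi)$ and $\mu_m(\pi)$ are averages of $b$ independent variables in $[0,H]$. By Hoeffding's inequality, each is within $\tau$ of $\overline\mu(\pi)$ except with probability $2e^{-2L}$. There are at most $|\mathcal S||\mathcal A|gJk(k+1)\le|\mathcal S||\mathcal A|N^2$ such statements. All of them hold with probability at least $1-\delta/32$. This event is determined by the labels and the data with label $0$. Condition on these variables and assume the event.

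We have $Y_0(\pi^\circ)\ge u-\omega-\tau$ and $Y_0(\widehat\pi)\le u+\tau$. Thus $\pi^\circ$ passes the test in step 5 of the algorithm. Every policy $\pi$ that passes, including $\widehat\pi$, satisfies
$$
\mu_m(\pi)\ge Y_0(\pi)-2\tau\ge Y_0(\pi^\circ)-\omega-4\tau\ge u-2\omega-5\tau .
$$

The variables $X_m$ for different labels and windows use disjoint rounds, so they are conditionally independent. Each has variance at most $H^2/(4b)\le\tau^2$. Lemma 1 therefore applies to every group, with $B=2\omega+6\tau$.

**Step 5: putting all pieces together.** With conditional probability at least $7/8$, the estimate from a group differs from $Q_T^\star(s,a)$ by at most
$$
2\alpha\varepsilon+50k^2\omega+144k^2\tau J^{-1/(2k)}\le\frac{302}{700}\varepsilon+\frac\varepsilon2\le\varepsilon,
$$
where we used (10). The groups are conditionally independent. By Hoeffding's inequality, their median fails with probability at most $e^{-9g/32}\le e^{-L}$. A union bound over $(s,a)$ adds at most $\delta/8$ to the failure probability, which proves the theorem. ∎

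## Appendix B. Lower bound (Theorem 2)

All Bernoulli means below lie in $I=[\gamma-\theta,\gamma+\theta]$. On this interval $p(1-p)\ge\frac1{4H}$. Hence, for $p,p'\in I$,
$$
\mathsf{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}\le\frac\rho M .\tag{11}
$$

### B.1 Proof of Lemma 4

**Drift.** For knots admissible at level $v$, the parameter $x_t$ of period $t$ satisfies
$$
\phi(x_t)=\frac{v\,(t-t_0)_+}{J\Gamma},\qquad\|x_t-x_{t-1}\|_\infty\le\frac2\Gamma .
$$
The first identity uses the common maximizing actions when $\Gamma>1$. By (6) and $\overline V\le H$,
$$
\|Q_t^\star-Q_{t-1}^\star\|_\infty\le\frac{2H\theta}\Gamma+\frac{H^2\theta\zeta}{J\Gamma}=\frac{48\varepsilon}{\zeta H\Gamma}+\frac{24\varepsilon}{J\Gamma}\le\frac\varepsilon\Lambda=\nu .
$$
Here we used $\Gamma\ge96\Lambda/(\zeta H)$ and $J\Gamma\ge48\Lambda$. After period $T$ the MDP is held fixed.

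**Separation.** In period $T$, the value $\overline V$ depends only on the level, and is at least $1/(1-\gamma^2)\ge H/2$. By (6), its values at the two levels differ by at least $\gamma\theta\zeta H^2/4\ge3\varepsilon$. Since $\overline V$ is a 1-Lipschitz function of $Q^\star_T$, any $\varepsilon$-accurate estimate identifies the level.

**Simulation.** The learner's observations can be generated from the knot data. To produce a sample in a period $t\in(t_{j-1},t_j]$, choose knot $j$ with probability $(t-t_{j-1})/\Gamma$, and knot $j-1$ otherwise. An unused Bernoulli variable of that knot then decides whether the transition avoids state $0$. At most $M=2\Gamma n$ variables per knot and pair are needed. All remaining randomness has a known law.

The two laws of the observations are thus within total variation distance $1/2$. Any test of the level errs with probability at least $1/4$ under one of them, and hence in some environment in its support. ∎

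### B.2 Mixtures with matching moments

**Lemma 6.** *Let $\varpi_0,\varpi_1$ be laws on $I^D$ with equal mixed moments of total degree below $K$. Under $\mathbb P_z$, draw $p\sim\varpi_z$ and observe $M$ independent $\mathrm{Ber}(p_i)$ variables for each $i\le D$. If $D\rho\le1$, then $\mathsf{KL}(\mathbb P_1\|\mathbb P_0)\le19(D\rho)^K$.*

*Proof.* Define $\overline p\in I^D$ by $\operatorname{logit}\overline p_i=\mathbb E_{\varpi_0}\operatorname{logit}p_i$. Let $F_p$ be the likelihood ratio of $p$ against $\overline p$, and put $F^{(z)}=\mathbb E_{\varpi_z}F_p$.

By the choice of $\overline p$, the quantity $\mathbb E_{\varpi_0}\log F_p$ does not depend on the observations. It therefore equals its mean under $\overline p$, which is at least $-D\rho$ by (11). Jensen's inequality gives $F^{(0)}\ge e^{-1}$.

Put $y_i=(p_i-\overline p_i)/\sqrt{\overline p_i(1-\overline p_i)}$, so that $y_i^2\le\rho/M$. In $L^2$ of the reference law, $\langle F_p,F_{p'}\rangle=\prod_i(1+y_iy_i')^M$. Expanding over multi-indices $\kappa$, and using that the terms with $|\kappa|<K$ vanish,
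$$
\|F^{(1)}-F^{(0)}\|^2=\sum_\kappa\prod_i\binom M{\kappa_i}\big(\mathbb E_{\varpi_1}y^\kappa-\mathbb E_{\varpi_0}y^\kappa\big)^2\le4\sum_{h\ge K}\binom{DM}h\Big(\frac\rho M\Big)^h\le4(e-1)(D\rho)^K .
$$
Hence $\mathsf{KL}\le\chi^2\le4e(e-1)(D\rho)^K\le19(D\rho)^K$. ∎

### B.3 Proof of Lemma 5

Put $v_0=0$, $v_1=\zeta$ and $q=(1-2^{-1/2})^2>1/12$.

**Step 1: two scalar laws.** We construct laws $\lambda_0,\lambda_1$ on $[-1,0]$ such that
$$
(1-q)\delta_{v_0}+q\lambda_0\quad\text{and}\quad(1-q)\delta_{v_1}+q\lambda_1\tag{12}
$$
have equal moments of all degrees below $K$. Here $\delta_v$ is the point mass at $v$.

Let $f$ be a polynomial of degree below $K$, and let $\|\cdot\|$ be the sup norm on $[-1,0]$. Markov's polynomial inequality states that $\|f'\|\le2K^2\|f\|$. Iterating it in the Taylor expansion at zero gives
$$
|f(\zeta)-f(0)|\le(e^{2K^2\zeta}-1)\|f\|\le\|f\|/6 .
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ on $[-1,0]$, of total variation at most $1/6$, with $\int f\,d\varsigma=f(\zeta)-f(0)$ for all such $f$. Taking $f=1$ shows that its positive and negative parts $\varsigma_\pm$ have equal mass, at most $1/12$. Now set
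$$
q\lambda_0=(1-q)\varsigma_++q'\delta_0,\qquad q\lambda_1=(1-q)\varsigma_-+q'\delta_0,
$$
where $q'\ge0$ makes both $\lambda_z$ probability measures. The laws in (12) then have the required moments.

**Step 2: the knots.** For $0\le j\le J+1$, let *interval $j$* join knots $j-1$ and $j$, ignoring indices outside $\{0,\dots,J\}$. Give each pair (interval, action) two coins, one for each endpoint. Under hypothesis $z$, draw independent variables $G_{j,a}\sim\lambda_z$.

Each entry $\xi_j(a)$ has two coins attached to it, one from each adjacent interval. Set $\xi_j(a)=v_z$ if at least one of them shows heads. Otherwise set $\xi_j(a)=G_{j,a}$.

In the *free model*, all coins are independent and show heads with probability $2^{-1/2}$. No coin is attached to two entries. The entries $\xi_j(a)$ are therefore independent, with the laws (12).

Put $\sigma_{j,a}=-1$ if both coins of interval $j$ and action $a$ show heads, and $\sigma_{j,a}=1$ otherwise. In the free model these are independent fair signs. The *constrained model* is the free model conditioned on
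$$
\prod_{a=1}^K\sigma_{j,a}=-1\qquad\text{for every }j .
$$
On each interval some action then equals $v_z$ at both endpoints. No entry exceeds $v_z$, so the constrained knots are admissible at level $v_z$.

**Step 3: the two free models are close.** Affine maps preserve the matching of moments. Apply Lemma 6 with $D=1$ to each of the $(J+1)K$ independent entries. The divergence between the knot data of the two free models is at most
$$
19(J+1)K\rho^K\le38J(2\rho)^K .
$$

**Step 4: each constrained model is close to its free model.** Impose the constraints in two stages, first on the odd intervals and then on the even ones. In either stage, condition on all $G_{j,a}$ and on the coins of the intervals of the other parity. These variables have the same law before and after the stage. Given them, the knot data split into independent blocks, one for each interval being constrained.

Consider one such interval, and let $O_a$ be the data of action $a$ at its endpoints. Before the constraint is imposed, the pairs $(\sigma_a,O_a)$ are independent across $a$. The constraint multiplies their joint density by $1-\prod_a\sigma_a$. It therefore multiplies the density of the data by $1-\prod_a\mathbb E[\sigma_a\mid O_a]$. The $\chi^2$ divergence for this block is exactly
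$$
\prod_{a=1}^K\mathbb E\big[\mathbb E[\sigma_a\mid O_a]^2\big].
$$

Let $P_\pm$ be the law of $O_a$ given $\sigma_a=\pm1$. Each is a mixture of products of at most $2M$ Bernoulli laws with means in $I$. By joint convexity of the divergence and (11),
$$
\mathbb E\big[\mathbb E[\sigma_a\mid O_a]^2\big]=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\mathsf{KL}(P_+\|P_-)\le2\rho .
$$
Summing over blocks and removing the conditioning, each stage has divergence at most $(J+2)(2\rho)^K$.

**Step 5: putting all pieces together.** The assumption on $\rho$ gives $J(2\rho)^K\le2\cdot10^{-4}$. The two constrained models are linked by five comparisons: two stages for each hypothesis, and Step 3. Each has divergence at most $38J(2\rho)^K\le0.0076$. By Pinsker's inequality, the total variation distance between the two constrained models' knot data is at most $5\sqrt{0.0038}<1/2$. ∎

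## Appendix C. Analysis of Q-learning (Theorem 3)

**Part (a).** Apply Lemma 3 with $L=L'$. The drift term is at most $H\nu/\eta=(H^4\nu L')^{1/3}$. The noise term equals $2(H^4\nu L')^{1/3}$. The initialization term is at most
$$
He^{-L'}\le H/T\le\eta/L'\le\sqrt{H^3\eta L'}=(H^4\nu L')^{1/3}.
$$

**Part (b).** We use two environments, each with one action in state $0$ and two actions in state $1$.

*Small steps lag.* Let every action be a self-loop with a common reward. The reward is initially zero, and rises by $\nu/H$ in each of the last $\lfloor H/\nu\rfloor$ rounds. During the rise, the common error $e_t=Q_t^\star-Q_t$ satisfies $e_t=(1-\eta/H)(e_{t-1}+\nu)$. Since $(1-\eta/H)^i\ge1/2$ for $i\le H/(2\eta)$,
$$
e_T\ge\tfrac18\min\{H,\ H\nu/\eta\}.\tag{13}
$$

*Large steps over-estimate.* Use the fixed MDP of Section 4.3 with $S=1$, two actions and $x=0$. Its optimal value in state $1$ is $V^\star=1/(1-\gamma^2)\ge H/2$. The random update maps are i.i.d. contractions of a bounded set, so the iterates converge in law to a stationary distribution. All expectations below are under that distribution.

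Put $V=\max_aQ(1,a)$ and $G=(Q(1,1)-Q(1,2))/2$. Stationarity gives $\mathbb EQ(1,a)=1+\gamma^2\mathbb EV$. Since $V$ is the average of the two entries plus $|G|$,
$$
\mathbb EV-V^\star=\frac{\mathbb E|G|}{1-\gamma^2}\ge\frac H2\,\mathbb E|G| .
$$

The gap evolves as $G'=(1-\eta)G+\eta Z$, where $Z=\gamma V(B_1-B_2)/2$ and $B_1,B_2$ are fresh independent $\mathrm{Ber}(\gamma)$ variables. Given the past, $Z$ is symmetric, with second moment $\gamma^3V^2/(2H)\le H/2$ and fourth moment at most $H^3/8$. Also $\mathbb EZ^2\ge H/64$, because $\mathbb EV\ge H/2$. The stationarity equations for the second and fourth moments now yield
$$
\frac{\eta H}{128}\le\mathbb EG^2\le\frac{\eta H}2,\qquad\mathbb EG^4\le\frac32\eta^2H^2+\frac18\eta^3H^3 .
$$
Hölder's inequality gives $\mathbb E|G|\ge(\mathbb EG^2)^{3/2}/(\mathbb EG^4)^{1/2}$. Therefore
$$
\mathbb EV-V^\star\ge c\min\{H,\ \sqrt{H^3\eta}\}.\tag{14}
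$$

Finally, $\max\{H\nu/\eta,\sqrt{H^3\eta}\}\ge(H^4\nu)^{1/3}$ for every $\eta$, and $(H^4\nu)^{1/3}\le H$. One of (13) and (14) thus gives the claim. ∎
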